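# Second Order Convergence Independent of Sample Size in Nonlinear $L_1$ Approximation of Noisy Data

Claude

*Autonomous unpublished manuscript*

**Summary.** For an $L_1$ fit to $n$ noisy observations, the usual argument from strong uniqueness gives second order convergence of the generalised Gauss-Newton method only within $O(1/n)$ of the solution, and with a constant of order $n$. We show that the method does not deteriorate in this way. The model is assumed smooth and correctly specified, with a fixed number $p\ge2$ of parameters and linearly independent first derivatives. The design points fill a compact connected set. The errors are independent and identically distributed with median zero, and their density is bounded, and continuous and positive at zero. Then convergence to the exact minimizer is second order throughout a ball of fixed radius about the true parameter, with a constant $K_n$ satisfying $\limsup_n P(K_n>K)\le CK^{-1/2}$. The exponent is exact if the model has nonzero intrinsic curvature. If a proximal term of weight $\lambda_n$ is added to the subproblem, the constant remains bounded in probability if and only if $\lambda_n=O(\sqrt n)$.

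*Subject Classifications:* AMS: 65D15, 65K10, 62J02.

## 1. Introduction

Suppose that a parameter $x^\circ\in\mathbb R^p$ is to be estimated from observations $y_i=g(t_i,x^\circ)+\varepsilon_i$ by solving

$$\min_x F(x),\qquad F(x)=\sum_{i=1}^n|f_i(x)|,\qquad f_i(x)=g(t_i,x)-y_i. \tag{1.1}$$

The generalised Gauss-Newton algorithm [12] replaces the current point $x$ by any member $x_+$ of the set $G(x)$ of solutions of the linear subproblem

$$\min_z\ \sum_{i=1}^n|f_i(x)+\nabla f_i(x)\cdot(z-x)|. \tag{1.2}$$

Write $|\cdot|$ for the Euclidean norm. A minimizer $x^*$ is *strongly unique* if $F(x)\ge F(x^*)+\gamma|x-x^*|$ near $x^*$ for some $\gamma>0$. Cromme [6] showed that this implies second order convergence. Jittorntrum and Osborne [8] related it to the multiplier condition of [1] and to the corners of the unit ball, and asked how little is really needed for second order convergence. The theory was extended to composite optimization in [17, 4].

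These results say little about a large set of noisy data. If $\kappa|z-x|^2$ bounds the $L_1$ norm of the linearization error, the argument of [6, 8] gives

$$|x_+-x^*|\le(4\kappa/\gamma)\,|x-x^*|^2$$

in a ball whose radius is of order $\gamma/\kappa$. For a nonlinear model $\kappa$ is of order $n$. But $\gamma$ is at most the sum of $|\nabla f_j(x^*)|$ over the zero residuals, and with continuous errors there are almost surely at most $p$ of these. The guaranteed radius is therefore $O(1/n)$. Even the true parameter, whose distance from $x^*$ is of order $n^{-1/2}$, lies outside this ball. The loss of strong uniqueness is real, since the limit of $F/n$ is smooth.

Later work has met the same obstacle. Duchi and Ruan [7] prove second order convergence for phase retrieval when most observations are exact. Charisopoulos et al. [5] allow noise in every observation, and obtain second order convergence down to a tolerance proportional to the noise level. For phase retrieval with dense noise, the recent study [14] obtains linear convergence of the proximal form of the algorithm. In least squares, the classical large sample result is that the rate of linear convergence tends to zero [11].

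We prove that in the $L_1$ norm second order convergence holds all the way to $x^*$, with a radius and a constant that do not deteriorate with $n$. In contrast to [5, 7], the model is general but $p$ is fixed. The assumptions are as follows.

**(A1)** $p\ge2$, and $T$ is a compact connected metric space. The function $g$ and its $x$-derivatives up to order three are continuous in $(t,x)$ for $t\in T$ and $x$ near $x^\circ$. The components of $a(t)=\nabla g(t,x^\circ)$ are linearly independent on $T$.

**(A2)** The points $t_1,\dots,t_n\in T$ are nonrandom and may depend on $n$. Their empirical distribution converges weakly to a measure $\mu$ with support $T$.

**(A3)** The $\varepsilon_i$ are independent, with median zero and a common bounded density $\varphi$ which is continuous and positive at $0$.

The errors need not be small and need not have any moments. Design points drawn independently from $\mu$, and independently of the errors, satisfy (A2) almost surely.

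Let $B$ be the closed ball of radius $R$ about $x^\circ$, and let $x^*$ minimize $F$ on $B$. Define $K_n$ to be the least constant such that

$$|x_+-x^*|\le K_n|x-x^*|^2\qquad\text{for all }x\in B,\ x_+\in G(x). \tag{1.3}$$

Put $K_n=\infty$ if there is no such constant or if $x^*$ is not unique.

**Theorem 1.1.** *Assume (A1)–(A3). There are $R,C>0$, depending only on $g,x^\circ,\mu,\varphi$, for which the following hold.*

(i) *For every $K\ge1$,* $\ \limsup_{n\to\infty}P(K_n>K)\le CK^{-1/2}$.

(ii) *With probability tending to one, $x^*$ is strongly unique and is the only local minimizer of $F$ on $B$, and every sequence with $x_0\in B$, $x_{k+1}\in G(x_k)$ remains in $B$ and satisfies*

$$|x_k-x^*|\le2^{-2^k},\qquad k=0,1,2,\dots. \tag{1.4}$$

In particular $\log_2\log_2n+O(1)$ steps reach the statistical accuracy $n^{-1/2}$, and each further step doubles the number of digits guaranteed by (1.4).

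The model has nonzero *intrinsic curvature* [3] at $x^\circ$ if some second partial derivative of $g(\cdot,x^\circ)$ with respect to $x$ is not a linear combination of the components of $a$. In that case (i) cannot be improved.

**Theorem 1.2.** *Assume (A1)–(A3) and nonzero intrinsic curvature at $x^\circ$. Then there is $c>0$ such that, for every $K\ge1$,*

$$\liminf_{n\to\infty}P(K_n>K)\ge cK^{-1/2}.$$

The proximal form of the algorithm adds $\frac12\lambda|z-x|^2$ to (1.2). Let $K_n(\lambda)$ be the constant in (1.3) for this step. The customary weight is comparable with $\kappa$, and so is of order $n$.

**Theorem 1.3.** *Assume (A1)–(A3), and let $\lambda_n\ge0$ be nonrandom. Then*

$$\lim_{K\to\infty}\limsup_{n\to\infty}P(K_n(\lambda_n)>K)=0$$

*if and only if $\lambda_n=O(\sqrt n)$. If $\lambda_n=\beta n$ with $\beta>0$, there is $c_\beta>0$ such that, with probability tending to one, the proximal step satisfies $|x_+-x^*|\ge c_\beta|x-x^*|$ whenever $n^{-1/2}\le|x-x^*|\le c_\beta$.*

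The reason for Theorem 1.1 is a balance of three effects. At a displacement $d$ from $x^*$, the zero residuals give $F$ a slope of order $1$. The residuals that change sign add a slope of order $n|d|$. Linearizing at distance $\rho$ from $x^*$ perturbs the slope by $O(\sqrt n\rho+n\rho^2)$, where the factor $\sqrt n$ reflects cancellation among the signs of the residuals. Since $1+n|d|\ge2\sqrt{n|d|}$, the two restoring slopes together prevail once $|d|$ exceeds a multiple of $\rho^2$ that is independent of $n$. Neither would do so alone.

Section 2 turns this into a deterministic theorem. Section 3 shows that its hypotheses hold with high probability, and Section 4 proves Theorems 1.2 and 1.3. The counting argument of Section 3 adapts the density formula of Koenker and Bassett [10] for linear regression quantiles. That formula was combined with local limit theorems in [2, 13], and the limiting distribution of the interpolated design points in the linear case was studied by Knight [9]. In the nonlinear problem it is not known in advance that the minimizer interpolates $p$ observations. We obtain this by showing that at most one suitable interpolant exists, while the expected number of them is close to one.

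## 2. Convergence at a Regular Vertex

Take $x^\circ=0$. Put $g_i(x)=g(t_i,x)-g(t_i,0)$ and $a_i=a(t_i)$, so that $f_i=g_i-\varepsilon_i$. Let $L\ge1$ bound the first three $x$-derivatives of $g$ on a fixed ball about $0$, which will contain $B$. Matrices carry the operator norm $\|\cdot\|$. Unless otherwise stated, constants depend only on $g,\mu,\varphi$.

Choose $s_0>0$ so that $\varphi\ge\varphi(0)/2$ on $[-2s_0,2s_0]$. By (A1) there are $p$ points of $T$ at which the values of $a$ form a basis. Small open neighbourhoods $T_1,\dots,T_p$ of these points, and a small $\alpha\in(0,1]$, have the following property. For each $d\ne0$ there is an $l$ such that

$$a(t)\cdot d\ \text{ has constant sign on }T_l,\qquad |a(t)\cdot d|\ge2\alpha|d|\ \text{ on }T_l. \tag{2.1}$$

Let $\hat x\in B$, $r_i=f_i(\hat x)$ and $Z=\{j:r_j=0\}$. We call $\hat x$ a *vertex* if $|Z|=p$ and the matrix $A$ with rows $\nabla f_j(\hat x)^T$, $j\in Z$, is nonsingular. Let $d_j$, $j\in Z$, be the columns of $A^{-1}$. Put $v_i=\operatorname{sgn}r_i$ for $i\notin Z$, and determine the multipliers $v_Z=(v_j)_{j\in Z}$ from

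$$\sum_{i=1}^nv_i\nabla f_i(\hat x)=0. \tag{2.2}$$

Set $W=n^{-1/2}\sum_{i=1}^nv_i\nabla^2f_i(\hat x)$. If $|v_j|<1$ for all $j\in Z$, define

$$\gamma=\min_{j\in Z}\frac{1-|v_j|}{|d_j|},\qquad \Gamma=\frac{L(1+\|W\|)}{\gamma}.$$

Since $1=\nabla f_j(\hat x)\cdot d_j\le L|d_j|$, we have $\gamma\le L$. Hence

$$\Gamma\ge1,\qquad\Gamma\ge1/\gamma,\qquad\|W\|\le\Gamma\min(1,\gamma). \tag{2.3}$$

For $M\ge p$, we say that the residuals are *$M$-spaced* if

$$\#\{i:|r_i|\le s\}\le c_1ns\qquad\text{for }s\ge M/n, \tag{2.4}$$

and, for each $l$ and each choice of sign,

$$\#\{i:t_i\in T_l,\ 0<\pm r_i\le s\}\ge c_0ns\qquad\text{for }M/n\le s\le s_0. \tag{2.5}$$

The constants $c_0,c_1>0$ are fixed in Lemma 3.1 and do not depend on $R$.

*Definition.* A vertex $\hat x$ is *$Q$-regular* if $|\hat x|\le R/2$, $|v_j|<1$ for all $j\in Z$, the number $M=Q/\Gamma^2$ is at least $p$, and the residuals are $M$-spaced.

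At such a vertex $M$, $\Gamma$, $\|W\|$ and $1/\gamma$ are all at most $Q$. The functions $\psi_i(y)=|y|-v_iy$ are nonnegative, have Lipschitz constant at most $2$, and vanish at $r_i$.

**Lemma 2.1.** *At a $Q$-regular vertex the following hold.*

(i) $\sum_{j\in Z}\psi_j(\nabla f_j(\hat x)\cdot d)\ge\gamma|d|$ *for all $d$.*

(ii) *If $|u_i|\le U$ for all $i$, then* $\sum_i\psi_i(r_i+u_i)\le2c_1U(M+nU)$.

(iii) *If $|h_i-a_i\cdot d|\le\alpha|d|$ for all $i$, and $M/n\le\alpha|d|/2\le s_0$, then* $\sum_i\psi_i(r_i+h_i)\ge c_2n|d|^2$, *where $c_2=c_0\alpha^2/2$.*

*Proof.* (i) Put $z=Ad$, so that $d=\sum_jz_jd_j$. Then

$$\sum_j\psi_j(z_j)\ge\sum_j(1-|v_j|)|z_j|\ge\gamma\sum_j|z_j||d_j|\ge\gamma|d|.$$

(ii) Each term is at most $2U$, and vanishes unless $|r_i|\le U$. By (2.4) there are at most $c_1(M+nU)$ such indices.

(iii) Take $l$ from (2.1). For $t_i\in T_l$ the $h_i$ have a common sign and $|h_i|\ge\alpha|d|$. By (2.5), at least $c_0n\alpha|d|/2$ of these indices have $r_i$ of the opposite sign and $0<|r_i|\le\alpha|d|/2$. For each of them $\psi_i(r_i+h_i)=2|r_i+h_i|\ge\alpha|d|$. ∎

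**Theorem 2.1.** *There are constants $C_1\ge K_0\ge1$ and $0<R\le1/(8K_0)$ with the following property. Let $\hat x$ be a $Q$-regular vertex, and let $n$ exceed a bound depending only on $Q$ and the constants. If $x\in B$, $x_+\in G(x)$ and $\rho=|x-\hat x|$, then*

$$|x_+-\hat x|\le\begin{cases}K_0\rho^2,&\rho\ge Q/\sqrt n,\\ C_1Q\rho^2,&\rho<Q/\sqrt n.\end{cases} \tag{2.6}$$

*Proof.* The $i$th residual of (1.2) at $z=\hat x+d$ is $r_i+h_i(d)$, where

$$h_i(d)=u_i+b_i\cdot d,\qquad b_i=\nabla f_i(x),\qquad|u_i|\le L\rho^2/2.$$

Put $\Psi(d)=\sum_i\psi_i(r_i+h_i(d))$. The change in the objective of (1.2) from $\hat x$ to $\hat x+d$ is the convex function

$$\Delta(d)=\Psi(d)-\Psi(0)+\sum_iv_ib_i\cdot d.$$

If $\rho=0$, then (2.2) and Lemma 2.1(i) give $\Delta(d)\ge\gamma|d|$, so $G(\hat x)=\{\hat x\}$. Let $\rho>0$. As $\Delta(0)=0$, it suffices to prove that $\Delta>0$ on the sphere $|d|=K\rho^2$, with $K=K_0$ or $K=C_1Q$ as appropriate. We take $K\ge2L/\alpha$ and $LR\le\alpha/2$, so that $|h_i(d)-a_i\cdot d|\le\alpha|d|$ on this sphere.

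Write $\sigma=\sqrt n\rho$, and note that $n|d|=K\sigma^2$. Taylor's theorem and (2.2) give

$$\Big|\sum_iv_ib_i\Big|\le\|W\|\sigma+L\sigma^2/2. \tag{2.7}$$

With Lemma 2.1(ii), this yields a constant $C_0\ge1$, independent of $R$, such that

$$\frac{\Delta(d)}{|d|}\ge\frac{\Psi(d)}{|d|}-C_0E,\qquad E=\frac MK+\|W\|\sigma+\sigma^2. \tag{2.8}$$

By Lemma 2.1(iii),

$$\Psi(d)/|d|\ge c_2K\sigma^2\qquad\text{if }K\sigma^2\ge2M/\alpha\text{ and }|d|\le2s_0/\alpha. \tag{2.9}$$

*Case 1: $\sigma\ge Q$.* Here $M$ and $\|W\|$ are at most $\sigma$, and $\sigma\ge1$. Thus $E\le3\sigma^2$ and $K\sigma^2\ge2M/\alpha$. Fix $K_0>\max(2L/\alpha,\,3C_0/c_2)$. Then fix $R$ so that

$$LR\le\alpha/2,\qquad 8K_0R\le1,\qquad 4K_0R^2\le2s_0/\alpha.$$

With $K=K_0$, (2.8) and (2.9) give $\Delta(d)>0$.

In the remaining cases $\sigma<Q$ and $K=C_1Q$. Then $|d|\le C_1Q^3/n\le2s_0/\alpha$ for large $n$.

*Case 2: $\sigma<Q$ and $K\sigma^2\ge2M/\alpha$.* We have $M/K\le\sigma^2$ and $\sigma\le\sqrt K\sigma^2$. Also $\|W\|\le\Gamma\le\sqrt{K/C_1}$. Therefore

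$$E\le K\sigma^2\big(2/C_1+C_1^{-1/2}\big),$$

and (2.9) gives $\Delta(d)>0$ if $C_1$ is a large enough constant.

*Case 3: $\sigma<Q$ and $K\sigma^2<2M/\alpha$.* Now $M/K=1/(C_1\Gamma^2)$ and $\sigma^2<2/(\alpha C_1\Gamma^2)$. By (2.3),

$$E\le\gamma\Big(\frac3{\alpha C_1}+\sqrt{\frac2{\alpha C_1}}\Big).$$

For $j\in Z$ we have $|h_j(d)-\nabla f_j(\hat x)\cdot d|\le L\rho^2/2+L\rho|d|$. Keeping only these terms of $\Psi$ and using Lemma 2.1(i), we find

$$\Psi(d)/|d|\ge\gamma-pL/K-2pL\rho.$$

Since $1/K\le\gamma/C_1$ and $\rho\le\gamma Q^2/\sqrt n$, the right side is at least $\gamma/2$ when $C_1\ge4pL$ and $n$ is large. Again $\Delta(d)>0$ if $C_1$ is a large enough constant. ∎

From now on $R$ has the value fixed in this proof.

**Corollary 2.1.** *For each $Q$ and all large $n$, a $Q$-regular vertex $\hat x$ is strongly unique and is the only local minimizer of $F$ on $B$. In particular there is at most one such vertex. If it exists, then $K_n\le C_1Q$, and all Gauss-Newton sequences starting in $B$ remain there and satisfy (1.4).*

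*Proof.* For large $n$, (2.6) gives $|x_+-\hat x|\le\rho/4\le R/2$, so $x_+\in B$. It also shows that $x\notin G(x)$ when $x\ne\hat x$. The objective of (1.2) is then smaller at $x_+$ than at $x$. It is convex and agrees with $F$ to first order at $x$, so $F$ initially decreases along the segment from $x$ to $x_+$. Thus no point other than $\hat x$ is a local minimizer on $B$, and $x^*=\hat x$. Strong uniqueness follows from

$$F(\hat x+d)\ge F(\hat x)+\gamma|d|-nL|d|^2/2.$$

The bound on $K_n$ is contained in (2.6).

Put $\rho_k=|x_k-\hat x|$, and let $m$ be the first index with $\rho_m<Q/\sqrt n$. We have $K_0\rho_0\le1/4$ and $K_0\rho_{k+1}\le(K_0\rho_k)^2$ for $k<m$. Hence $\rho_k\le4^{-2^k}$ for $k\le m$. Put $K=C_1Q$, and take $n$ so large that $K^2Q\le\sqrt n$. Then $K\rho_m\le\rho_m^{1/2}\le2^{-2^m}$, and $K\rho_{k+1}\le(K\rho_k)^2$ gives (1.4) for $k\ge m$. ∎

## 3. Existence of a Regular Vertex

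Let $Z$ be an ordered $p$-tuple of distinct indices, and let $x\in B$. Suppose that the matrix $A=A_Z(x)$ with rows $\nabla g_j(x)^T$, $j\in Z$, is nonsingular. Write $P_{Z,x}$ for the law of the data when $\varepsilon_j$ is set equal to $g_j(x)$ for $j\in Z$ and the other errors keep their distribution.

Under this law $x$ is almost surely a vertex with zero set $Z$, and we use the notation of Section 2 at this vertex. The *signs* $v_i$, $i\notin Z$, are independent, and they determine $v_Z$, $W$ and $\Gamma$. We number the members of $Z$ from $1$ to $p$ when convenient.

For $\tau\in T^p$, let $A(\tau)$ have rows $a(\tau_j)^T$. A sequence $(Z,x)=(Z_n,x_n)$ is *standard with limit $(\tau,\xi)$* if $x_n=\xi/\sqrt n$, the design points indexed by $Z_n$ converge to $\tau$, and $A(\tau)$ is nonsingular. Along such a sequence, uniformly in $i\notin Z$,

$$E_{Z,x}v_i=2\varphi(0)\,a_i\cdot\xi/\sqrt n+o(n^{-1/2}). \tag{3.1}$$

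In particular each value of each sign eventually has probability at least $1/4$.

**Lemma 3.1.** *The constants $c_0,c_1$, and a constant $C_2\ge p$, can be chosen so that the following holds along every standard sequence, for large $n$. There is an event $\mathcal E_n$, determined by the signs, whose complement has exponentially small probability. On $\mathcal E_n$, for every $M\ge p$, the conditional probability given the signs that the residuals are not $M$-spaced is at most $C_2/M$.*

*Proof.* Put $\mu_0=\min_l\mu(T_l)>0$. Let $\mathcal E_n$ be the event that each of the $2p$ sets $\{i\notin Z:t_i\in T_l,\ v_i=\pm1\}$ has at least $\mu_0n/8$ members. Its complement has exponentially small probability by (A2) and Hoeffding's inequality.

Given the signs, the $|r_i|$, $i\notin Z$, are independent, and

$$\tfrac12\varphi(0)\min(s,s_0)\le P_{Z,x}(|r_i|\le s\mid v_i)\le4\|\varphi\|_\infty s. \tag{3.2}$$

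Apply Chebyshev's inequality to the counts in (2.4) and (2.5) at the points $s=2^kM/n$, $k\ge0$, with $s\le s_0$ in the second case. For suitable constants, the required bounds hold at $s$ with a factor $2$ to spare, except with probability $C/(ns)$. The $p$ zero residuals are absorbed because $ns\ge p$. Summation over $k$ gives $C_2/M$, and monotonicity of the counts covers the intermediate values of $s$. ∎

Put $\Sigma=\int aa^T\,d\mu$, which is positive definite. Let $q(\xi)$ be the value of the $N(0,\Sigma)$ density at $2\varphi(0)\Sigma\xi$, so that

$$\int q(\xi)\,d\xi=\frac1{(2\varphi(0))^p\det\Sigma}. \tag{3.3}$$

For a symmetric matrix $\Lambda$, let $\omega(t)=\langle\Lambda,\nabla^2g(t,0)\rangle$. Let $\omega^\perp$ be the part of $\omega$ orthogonal in $L^2(\mu)$ to the components of $a$. Define $W_\infty$ to be the centred Gaussian symmetric matrix with

$$\operatorname{Var}\langle\Lambda,W_\infty\rangle=\int(\omega^\perp)^2\,d\mu.$$

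It is nonzero with positive probability exactly when the intrinsic curvature is nonzero.

The next lemma is a local limit theorem of the kind proved by Stone [15]. If the model has an intercept, then $v_Z$ is confined to a family of parallel hyperplanes. For this reason we consider one multiplier at a time.

**Lemma 3.2.** *Along a standard sequence with limit $(\tau,\xi)$, and for each $j\in Z$, the finite measures*

$$n^{p/2}P_{Z,x}\big(v_Z\in[-1,1]^p,\ (v_j,W)\in\cdot\,\big)$$

*converge weakly to $2^p|\det A(\tau)|\,q(\xi)$ times the law of $(V,W_\infty)$. Here $V$ is uniform on $[-1,1]$ and independent of $W_\infty$.*

*Proof.* On the cube, the terms of $W$ with indices in $Z$ are $O(n^{-1/2})$, so we may omit them. Put $\ell_i=A^{-T}\nabla g_i(x)$, so that $v_Z=-\sum_{i\notin Z}v_i\ell_i$. Uniformly in $i$ we have $\ell_i=\ell(t_i)+o(1)$, where $\ell(t)=A(\tau)^{-T}a(t)$. Note that $\ell(\tau_j)$ is the $j$th coordinate vector.

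Fix $\Lambda$ and put $\omega_i=\langle\Lambda,\nabla^2g_i(x)\rangle$. By independence of the signs, the function $\chi_n(\theta)=E_{Z,x}\exp(\mathrm i\,\theta\cdot v_Z+\mathrm i\langle\Lambda,W\rangle)$ satisfies

$$|\chi_n(\theta)|\le\exp\Big(-\tfrac38\sum_{i\notin Z}\sin^2\big(\theta\cdot\ell_i-\omega_i/\sqrt n\big)\Big). \tag{3.4}$$

Let $h$ be continuous and integrable on $\mathbb R^p$, with $\hat h(\theta)=\int h(v)e^{-\mathrm i\theta\cdot v}dv$ of compact support. Put $\mathbf 1=(1,\dots,1)^T$ and

$$m(\Lambda)=|\det A(\tau)|\,q(\xi)\,Ee^{\mathrm i\langle\Lambda,W_\infty\rangle}.$$

We first prove that

$$\limsup_n\Big|n^{p/2}E_{Z,x}\big[h(v_Z)e^{\mathrm i\langle\Lambda,W\rangle}\big]-\hat h(0)m(\Lambda)\Big|\le C\sum_{k\ne0}|\hat h(k\pi\mathbf 1)|, \tag{3.5}$$

where $C$ may depend on $\tau$ but not on $h$.

The expectation equals $(2\pi)^{-p}\int\hat h\chi_n\,d\theta$. The sum in (3.4), divided by $n$, converges uniformly on bounded sets to $\int\sin^2(\theta\cdot\ell)\,d\mu$. If this limit vanishes, then $\theta\cdot\ell(t)\in\pi\mathbb Z$ on $T$. As $T$ is connected, $\theta\cdot\ell$ is a constant $k\pi$, and evaluation at the $\tau_j$ gives $\theta=k\pi\mathbf 1$. Outside small neighbourhoods of such zeros, the integral is exponentially small.

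In a small neighbourhood of a zero $k\pi\mathbf 1$, all the arguments in (3.4) are eventually within $1$ of $k\pi$. The sum in (3.4) is then at least

$$\tfrac12\sum_{i\notin Z}\big(\theta\cdot\ell_i-\omega_i/\sqrt n-k\pi\big)^2. \tag{3.6}$$

This is a nonnegative quadratic in $\theta$ with Hessian at least $cnI$. Its neighbourhood therefore contributes at most $Cn^{-p/2}$ times the supremum of $|\hat h|$ there, with $C$ independent of $k$. Shrinking the neighbourhoods gives the terms on the right of (3.5).

Near $0$, substitute $\theta=-A\zeta/\sqrt n$. By (3.1), $\chi_n$ converges for each $\zeta$ to

$$\exp\int\Big\{2\mathrm i\varphi(0)(a\cdot\xi)(\zeta\cdot a+\omega)-\tfrac12(\zeta\cdot a+\omega)^2\Big\}\,d\mu.$$

By (3.6), it is dominated by a multiple of $e^{-c|\zeta|^2}$. A translation of $\zeta$ replaces $\omega$ by $\omega^\perp$, and integration over $\zeta$ then gives the main term $\hat h(0)m(\Lambda)$. This proves (3.5).

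We now use Selberg's functions [16]. For any bounded interval $I$ and any $D>0$, there are continuous integrable functions $h^-\le1_I\le h^+$ whose Fourier transforms vanish outside $[-D,D]$, and for which $\int(h^+-h^-)=4\pi/D$.

Take $D\ge2$. Let $I_j=I$ be any subinterval of $[-1,1]$, and let $I_l=[-1,1]$ for $l\ne j$. Denote the corresponding functions by $h_l^\pm$, and put $J(v)=\prod_l1_{I_l}(v_l)$ and $h(v)=\prod_lh_l^+(v_l)$. Then

$$0\le h-J\le h_0,\qquad h_0(v)=\sum_l(h_l^+-h_l^-)(v_l)\prod_{l'\ne l}h_{l'}^+(v_{l'}).$$

For integers $k\ne0$, the transforms of the factors satisfy:

- $\hat h_l^+(k\pi)=O(1/|k|)$ for every $l$;
- $\hat h_l^+(k\pi)=O(1/D)$ for $l\ne j$, because the transform of $1_{[-1,1]}$ vanishes at $k\pi$;
- $\hat h_l^+-\hat h_l^-=O(1/D)$ everywhere.

Since $p\ge2$, both $\hat h(k\pi\mathbf 1)$ and $\hat h_0(k\pi\mathbf 1)$ are $O(1/(D|k|))$, and both vanish for $|k|>D/\pi$. Also $\hat h(0)=2^{p-1}|I|+O(1/D)$ and $\hat h_0(0)=O(1/D)$. Apply (3.5) to $h$, and with $\Lambda=0$ to $h_0$. We obtain

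$$\limsup_n\Big|n^{p/2}E_{Z,x}\big[J(v_Z)e^{\mathrm i\langle\Lambda,W\rangle}\big]-2^{p-1}|I|\,m(\Lambda)\Big|=O\Big(\frac{\log D}D\Big).$$

Let $D\to\infty$. As $I$ and $\Lambda$ are arbitrary, Lévy's continuity theorem completes the proof. ∎

By the integral form of the Cauchy-Binet formula,

$$d\Pi(\tau)=\frac{(\det A(\tau))^2}{p!\,\det\Sigma}\,d\mu^p(\tau)$$

is a probability measure on $T^p$.

**Lemma 3.3.** *Fix $Q$. Let $\mathcal A$ be a measurable property of the data and the pair $(Z,x)$ which implies that $x$ is a $Q$-regular vertex with zero set $Z$. Suppose that $w$ is $\Pi$-integrable and that, along every standard sequence,*

$$\liminf_nn^{p/2}P_{Z,x}(\mathcal A)\ge2^p|\det A(\tau)|\,q(\xi)\,w(\tau).$$

*Then* $\ \liminf_nP(\text{some pair has property }\mathcal A)\ge\int w\,d\Pi$.

*Proof.* By Corollary 2.1, for large $n$ at most $p!$ pairs have the property. So the probability is at least $1/p!$ times the expected number of such pairs.

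Fix $Z$ and the errors outside $Z$. The area formula for the map $x\mapsto(g_j(x))_{j\in Z}$ converts integration over $(\varepsilon_j)_{j\in Z}$ into integration over $x$. The expected number of pairs is therefore

$$\sum_Z\int_B|\det A_Z(x)|\prod_{j\in Z}\varphi(g_j(x))\,P_{Z,x}(\mathcal A)\,dx,$$

where the integrand is zero if $A_Z(x)$ is singular.

Put $x=\xi/\sqrt n$, and write the sum as $n^p$ times an average over $Z\in\{1,\dots,n\}^p$. Tuples with a repeated index contribute zero. The design points of a uniformly chosen $Z$ converge in law to $\mu^p$, and by Skorokhod's representation we may take the convergence to be almost sure. Fatou's lemma bounds the lower limit of the probability from below by

$$\frac{(2\varphi(0))^p}{p!}\int q(\xi)\,d\xi\int(\det A(\tau))^2\,w(\tau)\,d\mu^p(\tau).$$

By (3.3) this equals $\int w\,d\Pi$. ∎

*Proof of Theorem 1.1.* Work along a standard sequence. For $v_Z\in[-1,1]^p$ and $j\in Z$, put

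$$Y_j=\min\Big\{1,\ \frac{C_2L^2(1+\|W\|)^2|d_j|^2}{Q(1-|v_j|)^2}\Big\},$$

with $Y_j=1$ if $|v_j|=1$. If all $Y_j<1$, then $M=Q/\Gamma^2>C_2\ge p$ and $C_2/M=\max_jY_j$. By Lemma 3.1, therefore, on $\mathcal E_n\cap\{v_Z\in[-1,1]^p\}$ and for large $n$,

$$P_{Z,x}(x\text{ is not }Q\text{-regular}\mid\text{signs})\le\sum_jY_j. \tag{3.7}$$

Each $Y_j$ is a bounded continuous function of $(v_j,W,d_j)$. The vector $d_j$ converges to a column $d_j(\tau)$ of $A(\tau)^{-1}$, whose length is at most $C/|\det A(\tau)|$. If $U$ is uniform on $[0,1]$ and $b\ge0$, then $E\min(1,b^2/U^2)\le2b$. Apply this with $U=1-|V|$, conditionally on $W_\infty$. Since $E\|W_\infty\|<\infty$, Lemma 3.2 gives

$$\lim_nn^{p/2}E_{Z,x}\Big[1_{[-1,1]^p}(v_Z)\sum_jY_j\Big]\le2^p|\det A(\tau)|\,q(\xi)\,\frac{CQ^{-1/2}}{|\det A(\tau)|}. \tag{3.8}$$

The same lemma gives $n^{p/2}P_{Z,x}(v_Z\in[-1,1]^p)\to2^p|\det A(\tau)|\,q(\xi)$, and the complement of $\mathcal E_n$ is negligible on this scale. Thus Lemma 3.3 applies to the property of being $Q$-regular, with

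$$w(\tau)=1-CQ^{-1/2}/|\det A(\tau)|.$$

As $1/|\det A(\tau)|$ is $\Pi$-integrable,

$$\liminf_nP(\text{a }Q\text{-regular vertex exists})\ge1-C'Q^{-1/2}. \tag{3.9}$$

Corollary 2.1 with $Q=K/C_1$ now proves (i). The conclusions in (ii) follow from the same corollary and do not involve $Q$, so letting $Q\to\infty$ in (3.9) proves (ii). ∎

*Example 3.1.* Let $g(t,x)=x_1e^{-x_2t}+x_3e^{-x_4t}$ be fitted at equally spaced points of $[0,1]$, with $x_1^\circ x_3^\circ\ne0$ and $x_2^\circ\ne x_4^\circ$. Conditions (A1) and (A2) hold. The intrinsic curvature is nonzero, because $t^2e^{-x_2^\circ t}$ is not a combination of the first derivatives. The three theorems of Section 1 apply with Gaussian, Laplace or Cauchy errors of any fixed scale.

*Example 3.2.* In phase retrieval $g(t,x)=(t\cdot x)^2$. Let the $t_i$ be uniform on the unit sphere, and let $x^\circ\ne0$. The components of $a(t)=2(t\cdot x^\circ)t$ are independent. They all vanish where $t\cdot x^\circ=0$, while $\nabla^2g=2tt^T$ does not. Thus the three theorems again apply, for fixed $p\ge2$ and any errors satisfying (A3).

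## 4. Limits to Second Order Convergence

Large values of $K_n$ arise when a multiplier is within $\delta$ of $\pm1$. Moving the point of linearization a distance of order $\delta/\sqrt n$ can then push this multiplier out of range. The solution of (1.2) must jump a distance of order $1/n$, which makes $K_n$ at least of order $\delta^{-2}$.

*Proof of Theorem 1.2.* Choose $\tau$ with $A(\tau)$ nonsingular. The vectors $d_j(\tau)$ form a basis, so after reordering we have $W_\infty d_1(\tau)\ne0$ with positive probability. By continuity there are $c_*>0$ and an open set $N\subset T^p$, with $\Pi(N)>0$, on which

$$|\det A(\tau)|>c_*,\qquad|d_1(\tau)|<1/c_*,\qquad P(|W_\infty d_1(\tau)|>c_*)>c_*.$$

Put $\nu=1/(16\|\varphi\|_\infty)$, and let $\delta>0$ be small. Let $\mathcal A$ be the property that $x$ is a $Q$-regular vertex with zero set $Z$, and

$$v_1>1-\delta,\qquad|d_1|<1/c_*,\qquad|Wd_1|>c_*,\qquad|r_i|>\nu/n\ \text{ for }i\notin Z. \tag{4.1}$$

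By (3.2), the last condition has conditional probability at least $3/4$ given the signs. Lemma 3.2, with (3.7) and (3.8), shows that Lemma 3.3 applies with $w=0$ outside $N$ and

$$w=\tfrac34\cdot\tfrac\delta2\cdot c_*-CQ^{-1/2}/c_*\quad\text{on }N.$$

Choose $Q=Q(\delta)$ so large that $w\ge c_*\delta/4$ on $N$. Then a pair with property $\mathcal A$ exists with probability at least $c\delta-o(1)$, where $c$ does not depend on $\delta$.

Let $\hat x=x^*$ be the vertex of such a pair. Put

$$u=-2\delta\,Wd_1/|Wd_1|^2,\qquad x=\hat x+u/\sqrt n.$$

Then $|u|\le2\delta/c_*$, and $x\in B$ for large $n$. Suppose that some $x_+\in G(x)$ satisfies $|x_+-\hat x|\le\nu/(2Ln)$. The residuals of (1.2) at $x_+$ differ from the $r_i$ by at most $(L|u|^2+\nu)/(2n)$, which is less than $\nu/n$ for small $\delta$. By (4.1), those with $i\notin Z$ have sign $v_i$. Optimality of $x_+$ therefore gives numbers $v_j'\in[-1,1]$, $j\in Z$, such that

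$$\sum_{j\in Z}(v_j'-v_j)\nabla f_j(x)=-\sum_{i=1}^nv_i\nabla f_i(x)=-Wu+O(|u|^2).$$

Taking the inner product with $d_1$, we find

$$v_1'-v_1=2\delta+O(\delta^2)+O(n^{-1/2}),$$

with constants independent of $Q$. For small $\delta$ and large $n$ this forces $v_1'>1$, a contradiction.

Hence $|x_+-\hat x|>\nu/(2Ln)$, while $|x-\hat x|^2\le4\delta^2/(c_*^2n)$. So $K_n>\nu c_*^2/(8L\delta^2)$. Taking $\delta$ to be a suitable multiple of $K^{-1/2}$ proves the theorem for large $K$. Decreasing $c$ covers all $K\ge1$. ∎

*Proof of Theorem 1.3.* By (3.9), it is enough to argue at a $Q$-regular vertex $\hat x=x^*$, for arbitrary fixed $Q$ and large $n$. We use the notation of Theorem 2.1.

Suppose that $\lambda_n\le\beta\sqrt n$. The proximal term adds to $\Delta(d)$ the convex function

$$\tfrac12\lambda_n\big(|d-(x-\hat x)|^2-\rho^2\big)\ge-\beta\sigma|d|.$$

So (2.8) holds with $\|W\|+\beta$ in place of $\|W\|$. The inequalities (2.3) remain true after this replacement if $\Gamma$ is replaced by $(1+\beta)\Gamma$. Keeping the same $M$, the proof of Theorem 2.1 applies with $(1+\beta)^2Q$ in place of $Q$. Thus $K_n(\lambda_n)\le C_1(1+\beta)^2Q$, which proves sufficiency.

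For general $\lambda=\lambda_n>0$, let $x_+=\hat x+d$ be the proximal step from $x\in B$. Its optimality condition is

$$\lambda(x-x_+)=\sum_iv_i'b_i,\qquad|v_i'|\le1,$$

where $v_i'=v_i$ unless $|r_i|\le L\rho^2/2+L|d|$. By (2.4), there are at most $c_1(M+Ln\rho^2/2+Ln|d|)$ exceptional indices. Using (2.7) and $|x-x_+|\ge\rho-|d|$, we obtain a constant $C_3$, independent of $Q$, such that

$$(\lambda+C_3n)\,|d|\ge\lambda\rho-C_3\big(Q+Q\sqrt n\rho+n\rho^2\big). \tag{4.2}$$

Suppose that $\lambda_n/\sqrt n\to\infty$ along a subsequence, and take $\rho=2C_3Q/\lambda_n$. Then $\sqrt n\rho\to0$, and the right side of (4.2) tends to $C_3Q$. Consequently

$$\frac{|d|}{\rho^2}\ge\frac{c\,\lambda_n^2}{Q(\lambda_n+n)}\to\infty.$$

Thus $K_n(\lambda_n)\to\infty$ in probability along the subsequence, which proves necessity.

Finally let $\lambda_n=\beta n$, and let $n^{-1/2}\le\rho\le\min(R/2,\ \beta/(4C_3))$. For large $n$, (4.2) gives

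$$(\beta+C_3)|d|\ge\rho\,\big(\beta-2C_3Q/\sqrt n-C_3\rho\big)\ge\beta\rho/2.$$

The resulting constant $c_\beta$ does not depend on $Q$, so the last assertion follows from (3.9). ∎

## 5. Conclusion

In $L_1$ fitting of noisy data, the strong uniqueness constant is smaller than the linearization constant by a factor of order $n$, and the limiting problem is smooth. Under (A1)–(A3), the generalised Gauss-Newton method is nevertheless second order convergent on a fixed ball, with a constant bounded in probability. The $p$ zero residuals control errors below $n^{-1/2}$, the residuals that change sign control errors above it, and no power of $n$ is lost where the two ranges meet. For intrinsically curved models the constant is truly random, and its tail has exact order $K^{-1/2}$. Proximal damping preserves the uniform convergence precisely when its weight is $O(\sqrt n)$.

The results are local, and are asymptotic in $n$ with $p$ fixed. It remains open how fast $p$ may grow with $n$ before (1.4) fails.
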